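# The accuracy of the normal approximation for a mixture of Markov jump processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator of a mixture of $M$ Markov jump processes from $K$ continuously observed paths. We prove that its standardized distribution is within $CK^{-1/2}s^{-(4M-3)}$ of the standard normal distribution on all convex sets, where $s$ is an explicit measure of the separation of the regimes. The constant depends on neither the separation nor the length of the paths. The same bound holds for Wald regions based on the observed information, and absorbing states are allowed. A matching lower bound shows that the order is exact. In particular, the worst-case error of the normal approximation tends to zero if $Ks^{8M-6}\to\infty$, and to one if $Ks^{8M-6}\to0$. We also give an upper bound of exact order for the asymptotic covariance matrix.

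**keywords:** mixture of Markov jump processes, maximum likelihood, Berry–Esseen bound, Fisher information matrix, weak separation

## 1 Introduction

This paper determines how many paths are needed before the maximum likelihood estimator (MLE) of a mixture of Markov jump processes is approximately normal. The model is the general mixture of Frydman and Surya (2022), which removes the constraints imposed in Frydman (2005). A path starts in state $i$ with probability $\pi_i$, is assigned to an unobserved regime $m\in\{1,\dots,M\}$ with probability $\phi_{i,m}$, and then evolves with the intensities $q_m$ of that regime.

Extending Albert (1962), Theorem 1 of Frydman and Surya states that $\sqrt K(\widehat\theta-\theta)$ converges to $N(0,J^{-1})$ as the number $K$ of paths grows, where $J$ is the Fisher information matrix. Their Theorem 2 gives $J^{-1}\ge\Sigma$, where $\Sigma$ is the asymptotic covariance matrix when the regimes are observed. The parameter and the observation horizon $T$ are fixed there, and identifiability and the invertibility of $J$ are used without being verified.

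We replace the limit theorem by a finite sample result of exact order. Let $d_K(\theta)$ be the largest error of the normal approximation over convex sets, and let $s(\theta)$ be the separation defined in Section 2. Without absorbing states, $s(\theta)=\min\{1,\sqrt T\min_{m\ne n}|q_m-q_n|\}$. We show that, uniformly in $T$, for all small $s$ and large $K$,
$$
\sup_{\theta:\ s(\theta)\ge s}d_K(\theta)\ \asymp\ \min\Big\{1,\ \frac1{\sqrt K\,s^{4M-3}}\Big\}.
$$
The upper bound holds for all $K$ and all $s\in(0,1]$. Since $J$ is singular when $s(\theta)=0$, it covers every interior parameter at which the limit theorem has a meaning.

Asymptotic normality at a fixed regular mixture is classical, see Redner and Walker (1984). Pfanzagl (1973) and Shao and Zhang (2022) give errors of order $K^{-1/2}$ for regular estimators, with constants that depend on a lower bound for the information. Feller et al. (2016) document the poor behavior of likelihood inference for weakly separated normal mixtures. Heinrich and Kahn (2018), Wu and Yang (2020) and Nguyen et al. (2026) obtain rates of estimation when components are close, and Le et al. (2026) find weak limits for an overfitted mixture at a fixed true value. For long sequences, Wei and Nguyen (2022) prove inverse bounds for mixtures of product distributions. Shekhtman et al. (2025) obtain nearly optimal error bounds for a mixture of two-state chains whose paths are long enough to be classified.

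To our knowledge, the dependence of the normal approximation on the separation has not been determined before. The minimax rate of Heinrich and Kahn might suggest that $K\gg s^{-(4M-2)}$ is enough. The correct condition is the stronger $K\gg s^{-(8M-6)}$. The cause is the effect that Bates and Watts (1980) call parameter-effects curvature.

Section 2 introduces the likelihood and the separation. Section 3 treats consistency and the asymptotic variance. Section 4 contains the main results, Theorems 2 and 3, and Section 5 discusses their scope. One lemma is proved in the Supplementary material at the end.

## 2 The likelihood function and the separation of the regimes

### 2.1 The likelihood function

The finite state space is $S=E\cup\Delta$, where $\Delta$ is the possibly empty set of absorbing states. Let $\mathcal G$ be a set of $d\ge1$ permitted transitions $e=(i,j)$, with $i\in E$ and $j\neq i$. We assume that every state can be reached from every state of $E$ along $\mathcal G$. In Frydman and Surya (2022) all transitions are permitted.

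Independent paths $X^1,\dots,X^K$ start in $E$ and are observed until time $T\ge1$ or until absorption, whichever comes first. If $\Delta\ne\emptyset$, we allow $T=\infty$. Put
$$
\tau=T\ \text{ if }\Delta=\emptyset,\qquad \tau=1\ \text{ if }\Delta\ne\emptyset,
$$
and describe a vector of intensities $q=(q_e)_{e\in\mathcal G}$ by $x=\sqrt\tau\,q$.

For a generic path, let $B_i=\mathbf 1\{X_0=i\}$, let $N_e$ count the transitions $e$, and let $T_i$ be the time spent in $i$. Write $T_e=T_i$ for $e=(i,j)$. With respect to a measure $\mu$ that incorporates the initial distribution $\pi$, a single regime and the mixture have densities
$$
f_x=\prod_{e\in\mathcal G}q_e^{N_e}e^{-q_eT_e},\qquad
p_\theta=\sum_{i\in E}B_i\sum_{m=1}^M\phi_{i,m}f_{x_m}.
$$
Here $M\ge2$ is known, and $\theta=(\phi,x)$ lists the $\phi_{i,m}$ with $m<M$ and the vectors $x_1,\dots,x_M$.

The parameter set $\Theta$ allows all mixing distributions and all intensities in $[q_-,q_+]$, where $q_->0$. Fix $0<\eta<\min\{1/M,(q_+-q_-)/2\}$ with all $\pi_i\ge\eta$. The true value $\theta$ always lies in the set $\Theta_\eta$ on which
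$$
\phi_{i,m}\ge\eta,\qquad q_-+\eta\le q_{e,m}\le q_+-\eta .
$$
Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\mathcal G,M,q_\pm$ and $\eta$. In particular, they do not depend on $K$, $T$ or $\theta$.

The MLE $\widehat\theta$ is any measurable global maximizer of $L(\theta')=\prod_kp_{\theta'}(X^k)$ over $\Theta$. Its regimes are labeled so as to minimize $\max_m|\widehat x_m-x_m|$.

We abbreviate $p=p_\theta$ and $f_m=f_{x_m}$, and put $Pg=\int gp\,d\mu$ and $P_Kg=K^{-1}\sum_kg(X^k)$. A direction $v=(v_\phi,v_x)$ in the parameter space has components $v_{i,m}\in\mathbb R$ and $v_m\in\mathbb R^d$, with $v_{i,M}=-\sum_{m<M}v_{i,m}$. Its score is $U_v=\partial_vp_\theta/p$, and
$$
\|v\|_J^2=v^\top Jv=PU_v^2 .
$$

**Lemma 1.** *Let $W_x=1+\sum_e\big(|N_e-q_eT_e|/\sqrt\tau+N_e/\tau\big)$. For a sufficiently small constant $r_0>0$, let*
$$
G_x=\max_{|\alpha|\le2M+21}\ \sup_{|z|\le r_0}|\partial^\alpha f_{x+z}|/f_x .
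$$
*For every $q\in[q_-/2,2q_+]^d$ and every initial state, $\mathbb E_xe^{cW_x}\le C$ and $\mathbb E_xG_x^{20}\le C$. If $\Delta=\emptyset$, the stationary distribution $\pi^q$ satisfies $\pi_j^q\ge c$ and $\mathbb E_x(T_j/T-\pi^q_j)^2\le C/T$.*

**Proof.** If $\Delta\neq\emptyset$, the absorption time and the number of jumps have uniformly exponential tails, which gives the first bound. If $\Delta=\emptyset$, the variable $\exp\{\lambda N_e-(e^\lambda-1)q_eT_e\}$ is a likelihood ratio and has mean one. Taking $\lambda=\pm T^{-1/2}$ and using $T_e\le T$ gives $\mathbb E_x\exp(|N_e-q_eT_e|/\sqrt T)\le C$, and the first bound follows again.

For $|z|\le q_-/4$ and $1\le|\alpha|\le 2M+21$, direct differentiation gives $|\partial^\alpha\log f_{x+z}|\le CW_x$. Hence $G_x\le CW_x^{2M+21}e^{Cr_0W_x}$, which proves the second bound. Finally, if $\Delta=\emptyset$, all transition probabilities over one time unit are at least $c$. Thus $\pi_j^q\geq c$, and convergence to equilibrium is uniformly exponential. Integrating over pairs of times proves the last claim. ∎

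Since $f_m\le p/\eta$, the function $G=\sum_mG_{x_m}f_m/p$ satisfies $PG^{20}\le C$.

### 2.2 The separation of the regimes

If $\Delta=\emptyset$, put $u(x)=x$. If $\Delta\ne\emptyset$, let $u(x)$ list the exit rates $\bar q_i=\sum_jq_{ij}$, $i\in E$, and the products of the intensities along the simple cycles of $\mathcal G$. For the ventICU diagram of Frydman and Surya, for example, $u=(\bar q_1,\bar q_2,q_{12}q_{21})$. Define
$$
s=s(\theta)=\min\Big\{1,\ \min_{m\ne n}|u(x_m)-u(x_n)|\Big\},\qquad \sigma=s^{2M-1}.
$$

For a smooth function $g$, let $\|g\|$ be the largest supremum norm of its derivatives of orders $0,\dots,2M$. The next lemma is the source of the uniformity in $T$.

**Lemma 2.** *Let $\nu$ be a signed measure on $\sqrt\tau\,[q_-,q_+]^d$ supported on at most $2M$ points. For $i\in E$, put $\|\nu\|_i=\int B_i\,|\int f_x\,\nu(dx)|\,d\mu$. Then*
$$
\Big|\int g(u(x))\,\nu(dx)\Big|\le C\|g\|\,\|\nu\|_i .
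$$
*If $\Delta\ne\emptyset$, the same bound holds for the integrand $g(u(x))\,x_{ij}$, for every $(i,j)\in\mathcal G$.*

**Proof.** The proof is given in the Supplementary material. ∎

## 3 Consistency and asymptotic variance of the MLEs

### 3.1 Consistency

The first proposition converts a distance between densities into a distance between parameters. Its test functions are bounded versions of the polynomials used in moment comparisons, as in Wu and Yang (2020). The exponents $2M-1$ and $2M-2$ are familiar from super-resolution, see Batenkov et al. (2021).

**Proposition 1.** *Let $s>0$, $\theta'\in\Theta$ and $\delta=\int|p_{\theta'}-p|\,d\mu$. If $\delta\le cs^{2M}$ and $\theta'$ is labeled so as to minimize $\max_m|x'_m-x_m|$, then*
$$
|\phi'-\phi|\le C\delta/\sigma,\qquad |x'-x|\le C\delta s/\sigma .
$$

**Proof.** Write $u_m=u(x_m)$ and $u'_m=u(x_m')$. Let $\omega(z)=|z|^2/(1+|z|^2)$ and $\chi(z)=z/(1+|z|^2)$, and put
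$$
g_0(u)=\prod_n\omega(u-u_n),\qquad g_m(u)=\prod_{n\ne m}\omega(u-u_n),\qquad \Pi_m=g_m(u_m)\ge cs^{2M-2}.
$$
These functions and the coordinates of $g_m\chi(\cdot-u_m)$ have norm at most $C$. Let $\mathcal B_m$ be the ball of radius $s/3$ around $u_m$. Since $|\nabla\log\omega(z)|\le2/|z|$,
$$
g_m\asymp\Pi_m,\qquad |g_m(u)/\Pi_m-1|\le C|u-u_m|/s\qquad\text{on }\mathcal B_m, \tag{1}
$$
whereas
$$
g_m\le Cg_0/s^2,\qquad |g_m\chi(\cdot-u_m)|\le 3g_0/s\qquad\text{off }\mathcal B_m. \tag{2}
$$

Fix $i$ and apply Lemma 2 to $\nu=\sum_m(\phi'_{i,m}\delta_{x'_m}-\phi_{i,m}\delta_{x_m})$, for which $\|\nu\|_i\le\delta$. Testing with $g_0$ gives $\sum_n\phi'_{i,n}g_0(u'_n)\le C\delta$. Testing with $g_m$ and using (1) and (2) then gives
$$
\phi_{i,m}\Pi_m\le C\Pi_m\sum_{n:\,u_n'\in\mathcal B_m}\phi'_{i,n}+C\delta/s^2 .
$$
If $\delta/s^{2M}$ is small, each of the $M$ disjoint balls therefore contains exactly one $u'_n$, and its weight is bounded below. Label the regimes so that $u'_m\in\mathcal B_m$. This labeling does not depend on $i$.

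Put $\varepsilon_m=|u_m'-u_m|$. The test with $g_0$ now gives $\Pi_m\varepsilon_m^2\le C\delta$, so $(\varepsilon_m/s)^2\le C\delta/s^{2M}$ is small. Testing with $g_m\chi(\cdot-u_m)$ gives
$$
\Pi_m\varepsilon_m\le C\delta+C\sum_{n\ne m}\Pi_n\varepsilon_n\,(\varepsilon_n/s).
$$
Taking the maximum over $m$ and absorbing the sum, we obtain $\Pi_m\varepsilon_m\le C\delta$. Thus $\varepsilon_m\le C\delta s/\sigma\le Cs^2$, and for $n\ne m$,
$$
g_m(u_n')\le C\Pi_n\varepsilon_n^2/s^2\le C\delta .
$$
A second test with $g_m$ yields $|\phi'_{i,m}g_m(u'_m)-\phi_{i,m}\Pi_m|\le C\delta$. By (1),
$$
|\phi'_{i,m}-\phi_{i,m}|\le C\delta/\Pi_m+C\varepsilon_m/s\le C\delta/\sigma .
$$

If $\Delta=\emptyset$, then $|x'_m-x_m|=\varepsilon_m$. Otherwise, testing with $g_m(u(x))(x_{ij}-x_{ij,m})$ gives $\Pi_m|x'_{ij,m}-x_{ij,m}|\le C\delta$. Finally, $u$ is Lipschitz, so $|x_m-x_n|\ge cs$ for $m\neq n$. For small $\delta/s^{2M}$, our labeling is therefore the one in the statement. ∎

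The next proof is a bracketing argument of the kind in Wong and Shen (1995), arranged so that the number of brackets does not grow with $T$.

**Proposition 2.** *For $K\ge2$, with probability at least $1-C/K$,*
$$
\int|p_{\widehat\theta}-p|\,d\mu\le C\sqrt{(\log K)/K}.
$$

**Proof.** Let $\mathcal X=\sqrt\tau\,[q_-,q_+]^d$. If $\tau\le K^2$, let $\Omega$ contain all paths and put $\mathcal X_0=\mathcal X$.

If $\tau>K^2$, then $\Delta=\emptyset$. Let $\Omega$ consist of the paths with $\min_jT_j\ge cT$ and $W_{x_m}\le K$ for some $m$. By Lemma 1, $P\mathbf 1_{\Omega^c}\le C/K^2$. For such a path and such an $m$, with $t_e=q_e/q_{e,m}$,
$$
\begin{aligned}
\log\frac{f_x}{f_m}&=\sum_e\big[(N_e-q_{e,m}T_e)\log t_e-q_{e,m}T_e(t_e-1-\log t_e)\big]\\
&\le CK|x-x_m|-c|x-x_m|^2 .
\end{aligned}
$$
Hence $f_x\le K^{-2}p$ on $\Omega$ whenever $x$ lies outside $\mathcal X_0=\{x\in\mathcal X:\min_m|x-x_m|\le C'K\}$, for a large constant $C'$.

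In both cases, partition $\mathcal X_0$ and the set of weights into cells of diameter at most $r_0K^{-2}$, and regard $\mathcal X\setminus\mathcal X_0$ as one more cell. This partitions $\Theta$ into at most $K^C$ product cells $\mathcal C$. Put $F_{\mathcal C}=\mathbf 1_\Omega\sup_{\theta'\in\mathcal C}p_{\theta'}$. By Lemma 1 and the preceding bound,
$$
\int(F_{\mathcal C}-p_{\theta'})_+\,d\mu\le CK^{-2}\qquad\text{for every }\theta'\in\mathcal C .
$$
Suppose that some $\theta'\in\mathcal C$ has $\int|p_{\theta'}-p|\,d\mu>\varepsilon$. Then $\int\sqrt{p_{\theta'}p}\,d\mu\le1-\varepsilon^2/8$, and Markov's inequality gives
$$
\Pr\Big(\prod_k\frac{F_{\mathcal C}}{p}(X^k)\ge1\Big)\le\Big(\int\sqrt{F_{\mathcal C}\,p}\,d\mu\Big)^K\le\Big(1-\frac{\varepsilon^2}8+\frac CK\Big)^K\le Ce^{-K\varepsilon^2/8}.
$$
If all paths lie in $\Omega$, the event on the left occurs for the cell containing $\widehat\theta$. Take $\varepsilon^2$ to be a large multiple of $(\log K)/K$ and sum over the cells. ∎

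### 3.2 Upper bound for the asymptotic variance

Let $\Sigma$ be the inverse of the Fisher information matrix when the regime is observed together with the path.

**Theorem 1.** *The matrix $J$ is nonsingular if and only if $s>0$. In that case*
$$
|v_\phi|\le \frac C\sigma\|v\|_J,\qquad |v_x|\le \frac{Cs}\sigma\|v\|_J\qquad\text{for all }v, \tag{3}
$$
*and $\Sigma\le J^{-1}\le Cs^{-(4M-2)}\,\Sigma$.*

**Proof.** Let $s>0$. Apply Proposition 1 to $\theta+tv$ and let $t\downarrow0$. Since $\delta/t\to P|U_v|\le\|v\|_J$, we obtain (3), and hence $J^{-1}\le C\sigma^{-2}I$. By Lemma 1 the complete-data score has bounded second moments, so $\Sigma\ge cI$. This proves the upper bound. The lower bound is that of Frydman and Surya. It holds because $U_v$ is a conditional expectation of the complete-data score.

Now suppose that $u(x_m)=u(x_n)$ with $m\ne n$. The two regimes have the same exit rates and cycle products. As $E$ is strongly connected, there is a positive vector $h$ with $q_{jk,n}=q_{jk,m}h_k/h_j$ for all transitions within $E$. For small $t$ and all $(j,k)\in\mathcal G$, put
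$$
h^t_j=1-t+th_j,\qquad q^t_{jk}=\big[(1-t)q_{jk,m}+th_jq_{jk,n}\big]/h_j^t,\qquad x^t=\sqrt\tau\,q^t .
$$
The exit rates of $q^t$ do not depend on $t$, and telescoping along a path gives
$$
h^t_{X_0}f_{x^t}=(1-t)f_m+th_{X_0}f_n .
$$
Thus $p_\theta$ is unchanged if we replace $x_m$ by $x^t$ and move the mass $\phi_{i,m}th_i/(1-t)$ from $\phi_{i,n}$ to $\phi_{i,m}$. This curve has nonzero velocity at $t=0$, so $J$ is singular. ∎

The powers of $s$ in Theorem 1 are exact, as Remark 1 will show.

## 4 The finite sample distribution of the MLEs

From now on $s>0$. Put $D=\widehat\theta-\theta$ and $V=\sqrt K\,J^{1/2}D$. With $\mathcal N$ a standard normal vector, define
$$
d_K(\theta)=\sup_{\mathcal A\text{ convex Borel}}\big|\Pr(V\in\mathcal A)-\Pr(\mathcal N\in\mathcal A)\big| .
$$
This distance is the same whether $x$ or $q$ is used as the parameter. Let $Z=\sqrt K\,J^{-1/2}P_K\nabla\log p_\theta$ be the standardized score, and write
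$$
A=\frac{s}{\sigma^2}=s^{-(4M-3)},\qquad \kappa=\frac A{\sqrt K},\qquad A_1=A^{2/3},\qquad \kappa_1=\frac{A_1}{\sqrt K}.
$$
Because $M\ge2$,
$$
\sigma^{-1}\le A^{3/5},\qquad s^{2M}\ge A^{-4/5},\qquad K^{-1/2}\le\kappa_1\le s\kappa. \tag{4}
$$

### 4.1 Expansion of the score equation

Let $\psi$ be the vector of the functions
$$
B_i(f_m-f_M)/p\quad(m<M),\qquad B_i\,\partial^\alpha f_m/p\quad(m\le M,\ 1\le|\alpha|\le20),
$$
for $i\in E$. Then $P\psi=0$ and $|\psi|\le CG$. Taylor's formula gives
$$
p_{\theta'}/p-1=\gamma(\theta')\cdot\psi+R(\theta'), \tag{5}
$$
where $\gamma(\theta')$ has the entries $\phi'_{i,m}-\phi_{i,m}$ and $\phi'_{i,m}(x'_m-x_m)^\alpha/\alpha!$. For $|x'-x|\le r_0$, the remainder $R$ and its first two derivatives in $\theta'$ are bounded by $C|x'-x|^{19}G$.

We have $U_v=\gamma_v\cdot\psi$ with $\gamma_v=\partial_v\gamma(\theta)$. Let $\beta(v,v')$ be the vector of coefficients displayed in
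$$
\beta(v,v')\cdot\psi=\sum_{i,m}B_i\,(v_{i,m}v'_m+v'_{i,m}v_m)\cdot\nabla f_m/p .
$$

The matrix $P\psi\psi^\top$ may be singular or nearly so, and we regularize it. Put
$$
\Gamma=P\psi\psi^\top+\sigma^2I,\qquad y=\Gamma^{-1/2}\psi,\qquad
\|\gamma\|_\Gamma^2=\gamma^\top\Gamma\gamma=P(\gamma\cdot\psi)^2+\sigma^2|\gamma|^2 .
$$
Then $\|\gamma\|_\Gamma\le C|\gamma|$, and $\|\gamma_v\|_\Gamma\le C\|v\|_J$ by (3). Also $P|y|^2\le C$ and $|y|\le CG/\sigma\le CA_1^{9/10}G$. Splitting according to whether $|y|\le A_1$, we find
$$
P|y|^j\le A_1^{j-2}P|y|^2+A_1^{j-20}P|y|^{20}\le CA_1^{j-2},\qquad 2\le j\le8. \tag{6}
$$
Finally, viewing matrices as vectors, let
$$
\tilde y=\big(y,\ (yy^\top-Pyy^\top)/A_1\big),\qquad Y=\sqrt K\,P_K\tilde y,\qquad \rho=1+|Y| .
$$
Note that $|Z|\le C\rho$. If $\kappa_1\le1$, then (6) gives
$$
P|\tilde y|^2\le C,\qquad P|\tilde y|^4\le CA_1^2\le CK,\qquad \mathbb E\rho^4\le C. \tag{7}
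$$

**Lemma 3.** *Let $K\ge K_0$, where $K_0$ is a large constant, and let $\kappa\le\log K$. Put $r=p_{\widehat\theta}/p-1$ and $\Lambda(\gamma)=\sqrt K\,P_K[\gamma\cdot\psi/(1+r)]$. There is an event $\mathcal O$ with $\Pr(\mathcal O^c)\le C\kappa_1^2$ on which*
$$
|D_\phi|\le\frac{C\rho}{\sigma\sqrt K},\qquad |D_x|\le\frac{Cs\rho}{\sigma\sqrt K},\qquad |\Lambda(\gamma)|\le C\rho\|\gamma\|_\Gamma\ \text{ for all }\gamma. \tag{8}
$$
*On the same event, uniformly over $\|v\|_J\le1$,*
$$
\Lambda(\gamma_v)=-\Lambda(\beta(v,D))+O(s\kappa\rho^2), \tag{9}
$$
$$
v^\top J^{1/2}(V-Z)=-\tfrac12\sqrt K\,P\big[U_v\,\beta(D,D)\cdot\psi\big]+\Lambda(\beta(v,D))+O(s\kappa\rho^2). \tag{10}
$$
*In particular, $|V-Z|\le C\kappa\rho^2$ on $\mathcal O$.*

**Proof.** *Step 1: localization.* For large $K$, we have $\sigma^{-1}\le K^{0.31}$, $s^{2M}\ge K^{-0.41}$ and $\kappa_1\le K^{-1/7}$. Let $\mathcal O$ be the event on which the conclusion of Proposition 2 holds and
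$$
\rho\le\kappa_1^{-1/2},\qquad P_K|y|^3\le P|y|^3+A_1,\qquad \max_kG(X^k)\le K^{1/10}.
$$
By (6), (7), $PG^{20}\le C$ and the inequalities of Markov and Chebyshev, $\Pr(\mathcal O^c)\le C\kappa_1^2$.

We now work on $\mathcal O$. Proposition 1 applies and gives $|D|\le K^{-1/6}$ and $|D_x|\le Cs$. Thus $\widehat\theta$ is an interior point, and $|r(X^k)|\le C|D|K^{1/10}\le1/2$ for all $k$. For $\|v\|_J\le1$ we have $|v|\le CK^{0.31}$. Hence $R$, $\partial_vR$ and $\partial_v^2R$, evaluated at $\widehat\theta$, are $O(K^{-2})$ both at the sample paths and in $L^2(P)$. Moreover, for all $\gamma$ and $\gamma'$,
$$
\begin{gathered}
|P_K\gamma\cdot\psi|\le\rho\|\gamma\|_\Gamma/\sqrt K,\qquad P_K|\gamma\cdot\psi|^3\le CA_1\|\gamma\|_\Gamma^3,\\
|(P_K-P)[(\gamma\cdot\psi)(\gamma'\cdot\psi)]|\le\kappa_1\rho\,\|\gamma\|_\Gamma\|\gamma'\|_\Gamma ,
\end{gathered} \tag{11}
$$
and $\kappa_1\rho\le K^{-1/14}$.

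*Step 2: the rate.* Let $H=(Pr^2)^{1/2}$. Since $P|r|\le H$, Proposition 1 gives $|\gamma(\widehat\theta)|\le CH/\sigma$. By (5), it follows that $\|\gamma(\widehat\theta)\|_\Gamma\le C(H+K^{-2})$. If $H\ge1/K$, the definition of $\widehat\theta$ and (11) give
$$
0\le P_K\log(1+r)\le P_Kr-\tfrac13P_Kr^2\le CH\rho/\sqrt K-H^2/6 .
$$
In either case, therefore,
$$
H+\|\gamma(\widehat\theta)\|_\Gamma+(P_Kr^2)^{1/2}\le C\rho/\sqrt K. \tag{12}
$$
Proposition 1 now yields the first two bounds in (8). The third follows from $1/(1+r)=1-r/(1+r)$, the Cauchy–Schwarz inequality, (11) and (12).

*Step 3: the score equation.* The equation $\partial_v\log L(\widehat\theta)=0$ gives $\Lambda(\partial_v\gamma(\widehat\theta))=O(K^{-3/2})$. From the form of $\gamma$,
$$
\partial_v\gamma(\widehat\theta)=\gamma_v+\beta(v,D)+O\big(|v_\phi||D_x|^2+|v_x||D_x|\big). \tag{13}
$$
The last term is $O(s\kappa\rho)$ by (3), (8) and $|D_x|\le Cs$. This proves (9).

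Next use $1/(1+r)=1-r+r^2/(1+r)$. By (11), (12) and Hölder's inequality,
$$
\Lambda(\gamma_v)=\sqrt K\,P_KU_v-\sqrt K\,P[U_vr]+O(\kappa_1\rho^2).
$$
Here $r=U_D+\frac12\beta(D,D)\cdot\psi+O(|D_x|^2G)$, and $\sqrt K|D_x|^2\le Cs\kappa\rho^2$. Together with (9) and $\kappa_1\le s\kappa$, this proves (10).

Finally, (3) and (8) give $|\beta(v,D)|\le C\kappa\rho$ and $\sqrt K|\beta(D,D)|\le C\kappa\rho^2$. The right side of (10) is therefore $O(\kappa\rho^2)$. ∎

### 4.2 Upper bound for the error of the normal approximation

Let $I(\widehat\theta)=-\nabla^2\log L(\widehat\theta)$ be the observed information matrix, for which Frydman and Surya (2022) give an explicit formula. Let $n_0$ be the dimension of $\theta$.

**Theorem 2.** *For every $K\ge1$, every horizon $T$ and every $\theta\in\Theta_\eta$ with $s=s(\theta)>0$,*
$$
d_K(\theta)+\sup_t\Big|\Pr\big((\widehat\theta-\theta)^\top I(\widehat\theta)(\widehat\theta-\theta)\le t\big)-\Pr(\chi^2_{n_0}\le t)\Big|\ \le\ \frac{C}{\sqrt K\,s^{4M-3}}.
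$$

**Proof.** We may assume that $\kappa$ is below a small constant. Then $K\ge\kappa^{-2}$ is large, and Lemma 3 applies.

We use Corollary 2.2 of Shao and Zhang (2022), which states the following. Suppose that $Z=\sum_k\xi_k\in\mathbb R^{n_0}$ has identity covariance, where $\xi_k$ is a centered function of $X^k$. Let $V$ be a statistic, let $\Xi\ge|V-Z|\mathbf 1_{\mathcal O}$, and let $\Xi^{(k)}$ be independent of $X^k$. Then the distance of $V$ from $\mathcal N$ over convex sets is at most
$$
259\sqrt{n_0}\sum_k\mathbb E|\xi_k|^3+2\,\mathbb E\big[|Z|\,\Xi\big]+2\sum_k\mathbb E\big[|\xi_k|\,|\Xi-\Xi^{(k)}|\big]+\Pr(\mathcal O^c). \tag{14}
$$

Take $\Xi=C\kappa(1+|Y|^2)$, and define $\Xi^{(k)}$ by omitting the $k$th summand of $Y$. We have $|\xi_k|\le C|y(X^k)|/\sqrt K$. By (6), the first term of (14) is $O(\kappa_1)$. By (7), the second is $O(\kappa)$. By independence and (7), the third is at most
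$$
C\kappa\big(P|\tilde y|^2+K^{-1/2}P|\tilde y|^3\big)\le C\kappa .
$$
The last term is $O(\kappa_1^2)$. Hence $d_K(\theta)\le C\kappa$.

For the Wald statistic, let $\mathcal O'=\mathcal O\cap\{\rho\le\kappa^{-1/2}\}$, so that $\Pr(\mathcal O'^c)\le C\kappa^2$. On $\mathcal O'$, for $\|v\|_J=1$, equation (5) gives
$$
\frac{v^\top I(\widehat\theta)v}{K}=P_K\Big[\Big(\frac{\partial_v\gamma(\widehat\theta)\cdot\psi}{1+r}\Big)^2\Big]-\frac{\Lambda(\partial_v^2\gamma(\widehat\theta))}{\sqrt K}+O(K^{-2}).
$$
By (13), $\partial_v\gamma(\widehat\theta)=\gamma_v+O(\kappa\rho)$. The first term is therefore $1+O(\kappa\rho)$, by (11) and (12). The second is $O(\kappa\rho)$ by (8), because
$$
|\partial_v^2\gamma(\widehat\theta)|\le C(|v_\phi||v_x|+|v_x|^2)\le CA .
$$
Thus $\tilde I=K^{-1}J^{-1/2}I(\widehat\theta)J^{-1/2}$ differs from the identity by $O(\kappa\rho)$ and is positive definite.

Let $V'=\tilde I^{1/2}V$ on $\mathcal O'$, and $V'=0$ elsewhere. On $\mathcal O'$ we have $|V|\le C\rho$, so $|V'-Z|\le C\kappa\rho^2$, and the Wald statistic equals $|V'|^2$. Applying (14) to $V'$ and to centered balls completes the proof. ∎

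### 4.3 Lower bound for the error of the normal approximation

The least favorable parameters have their regimes equally spaced on a line. Put
$$
b_m=\prod_{n\ne m}(m-n)^{-2},\qquad a_m=-2b_m\sum_{n\ne m}(m-n)^{-1}.
$$
The functional
$$
g\mapsto\sum_{m=1}^M\big[a_mg(m)+b_mg'(m)\big] \tag{15}
$$
is the divided difference at the nodes $1,1,\dots,M,M$. It annihilates all polynomials of degree at most $2M-2$, so in particular $\sum_m a_m=0$. By Hermite interpolation, every functional of this form that annihilates these polynomials is a multiple of (15).

Fix weights $\phi_m>\eta$, summing to one, for which
$$
\zeta=\sum_ma_mb_m/\phi_m\ne0 .
$$
Such weights exist. Indeed, $a_1b_1>0$, so this rational function is unbounded as $\phi_1\to0$ and cannot vanish on an open subset of the simplex.

Fix a transition $e_0=(i_0,j_0)$, with $j_0\in\Delta$ if $\Delta\ne\emptyset$, and identify it with a unit vector of $\mathbb R^d$. Let $x^0$ be the center of $\sqrt\tau\,[q_-,q_+]^d$. Define $\theta^s$ by
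$$
\phi_{i,m}=\phi_m,\qquad x_m=x^0+ms\,e_0 .
$$
For $s$ below a small constant $s_0$, we have $\theta^s\in\Theta_\eta$, $s(\theta^s)=s$ and $Ms\le r_0$. Let $v^\circ$ be the direction with $v^\circ_\phi=0$ and $v^\circ_m=e_0$ for all $m$. Define $\ell$, $z^*$ and $z^\circ$ by
$$
\ell(v)=\frac{\sigma\phi_1}{s\,b_1}\,v_1\cdot e_0=z^*\cdot J^{1/2}v,\qquad z^\circ=J^{1/2}v^\circ .
$$

**Lemma 4.** *At $\theta=\theta^s$, both $|z^*|$ and $|z^\circ|$ lie in $[c,C]$, and for all $v,v'$,*
$$
\big\|\beta(v,v')-2A\zeta\,\ell(v)\ell(v')\,\gamma_{v^\circ}\big\|_\Gamma\le CsA\,\|v\|_J\|v'\|_J. \tag{16}
$$

**Proof.** Let $\|v\|_J\le1$, and let $F$ be one of the integrands in Lemma 2, formed with a function $g$. Apply that lemma to the difference of the mixing measures of $\theta+\varepsilon v$ and $\theta$ at the initial state $i$, and let $\varepsilon\to0$. This gives
$$
\Big|\sum_m\big[v_{i,m}F(x_m)+\phi_m\,v_m\cdot\nabla F(x_m)\big]\Big|\le C\|g\|. \tag{17}
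$$

The function $t(x)=s^{-1}\sum_j(x_{i_0j}-x^0_{i_0j})$ is affine in $u(x)$, and $t(x_m)=m$. Let $\wp$ be a fixed polynomial of degree $k$. Multiplied by a fixed cutoff that equals one on the unit ball around $u(x^0)$, the function $\wp(t)$ has norm $O(s^{-k})$.

First take $F=\wp(t(x))(x_{ij}-x_{ij}^0)$, where $(i,j)\ne e_0$ and $\wp$ is a Lagrange polynomial of degree $M-1$ for the nodes $1,\dots,M$. By (17), every coordinate of $v_m$ other than $v_m\cdot e_0$ is $O(s^{1-M})$. After multiplication by $\sigma/s$, these coordinates are $O(s^{M-1})$ and hence $O(s)$.

Next take $F=\wp(t(x))$ with $\wp$ of degree at most $2M-2$, and multiply (17) by $\sigma$. For every $i$,
$$
\sum_m\big[\sigma v_{i,m}\,\wp(m)+\phi_m(\sigma/s)(v_m\cdot e_0)\,\wp'(m)\big]=O(s).
$$
The coefficients of this functional are therefore within $O(s)$ of those of a multiple of (15). The coefficient of $\wp'(1)$ identifies the multiple as $\ell(v)+O(s)$. Hence
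$$
\sigma v_{i,m}=\ell(v)a_m+O(s),\qquad (\sigma/s)\,v_m=\ell(v)(b_m/\phi_m)\,e_0+O(s). \tag{18}
$$
Moreover, $|\ell(v)|\le C$ by (3), so $|z^*|\le C$.

Since $|x_m-x_n|\le Ms$, we have $\partial_{e_0}f_m/p=U_{v^\circ}+O(sG)$. If also $\|v'\|_J\le1$, substitution of (18) gives
$$
\beta(v,v')\cdot\psi=2A\zeta\,\ell(v)\ell(v')\,U_{v^\circ}+O(sAG).
$$
The vector in (16) has Euclidean norm $O(A)$, and $\sigma\le s$. This proves (16).

Lemma 1 gives $|z^\circ|=\|v^\circ\|_J\le C$, while (17) with $F=s\,t(x)$ gives $\|v^\circ\|_J\ge c$. Finally, define $v^*$ by
$$
v^*_{i,m}=a_m/\sigma,\qquad v^*_m=(s/\sigma)(b_m/\phi_m)\,e_0 .
$$
Then $\sigma pU_{v^*}$ is the functional (15) applied to $t\mapsto f_{x^0+tse_0}$. Taylor's formula of degree $2M-2$ gives $|U_{v^*}|\le CG$, so $\|v^*\|_J\le C$. As $\ell(v^*)=1$, it follows that $|z^*|\ge c$. ∎

**Remark 1.** For any coordinate $j$, we have $(J^{-1})_{jj}\ge(v_j^*)^2/\|v^*\|_J^2$. By this and Theorem 1, the asymptotic variances of $\sqrt K\,\widehat\phi_{i,1}$ and $\sqrt K\,\widehat q_{e_0,1}$ at $\theta^s$ have the exact orders $s^{-(4M-2)}$ and $\tau^{-1}s^{-(4M-4)}$.

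**Theorem 3.** *Let $\bar d_K(s)=\sup\{d_K(\theta):\theta\in\Theta_\eta,\ s(\theta)\ge s\}$.*

*(i) There are constants $s_0>0$ and $K_0$ such that, for every horizon $T$, all $0<s\le s_0$ and all $K\ge K_0$,*
$$
c\min\Big\{1,\frac1{\sqrt K\,s^{4M-3}}\Big\}\le\bar d_K(s)\le C\min\Big\{1,\frac1{\sqrt K\,s^{4M-3}}\Big\}.
$$

*(ii) Let $K\to\infty$ with arbitrary horizons $T_K$, and let $Ks_K^{8M-6}\to0$. Then $\bar d_K(s_K)\to1$. More precisely, there are $\theta_K\in\Theta_\eta$ with $s(\theta_K)\ge s_K$ under which, in probability,*
$$
|\widehat\phi-\phi|+\frac{|\widehat x-x|}{s(\theta_K)}\to0\qquad\text{but}\qquad K(\widehat\theta-\theta_K)^\top J(\widehat\theta-\theta_K)\to\infty .
$$

**Proof.** Consider $\theta=\theta^s$ with $\kappa\le\log K$, and work on the event $\mathcal O$ of Lemma 3. There $|V|\le C(1+\kappa)\rho^2$, and $|z^*\cdot V|=\sqrt K|\ell(D)|\le C\rho$ by (8).

By (4) and (8), $|\beta(v^\circ,D)|\le C|D_\phi|\le Cs\kappa\rho$. Hence (9) gives $\Lambda(\gamma_{v^\circ})=O(s\kappa\rho^2)$. For $\|v\|_J\le1$, it now follows from (8) and (16) that
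$$
\Lambda(\beta(v,D))=2\kappa\zeta\,\ell(v)(z^*\cdot V)\Lambda(\gamma_{v^\circ})+O(s\kappa\rho|V|)=O\big(s\kappa(1+\kappa)\rho^3\big),
$$
$$
\tfrac12\sqrt K\,P\big[U_v\,\beta(D,D)\cdot\psi\big]=\kappa\zeta\,(z^*\cdot V)^2\,v^\top Jv^\circ+O(s\kappa|V|^2).
$$
Substituting in (10), we obtain
$$
V=Z-\kappa\zeta\,(z^*\cdot V)^2z^\circ+O\big(s\kappa(1+\kappa)^2\rho^4\big). \tag{19}
$$
Since $z^*\cdot z^\circ=\ell(v^\circ)=O(s)$, this also gives
$$
z^*\cdot V=z^*\cdot Z+O\big(s\kappa(1+\kappa)^2\rho^4\big). \tag{20}
$$
By (6) and the classical Berry–Esseen theorem, the projection of $Z$ on any unit vector has a distribution function within $C\kappa_1\le Cs\kappa$ of the standard normal distribution function $\Phi$.

(i) The upper bound is Theorem 2. For the lower bound, first suppose that $\kappa\le\kappa_0$, where $\kappa_0$ is a small constant. Let $V_0$ and $Z_0$ be the projections of $V$ and $Z$ on $z^\circ/|z^\circ|$. By (19), Taylor's formula for $\Phi$, (7) and $\Pr(\mathcal O^c)\le C\kappa_1^2$,
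$$
\mathbb E\,\Phi(V_0)=\tfrac12-\kappa\zeta|z^\circ|\;\mathbb E\big[\Phi'(Z_0)(z^*\cdot V)^2\mathbf 1_{\mathcal O}\big]+O(s\kappa+\kappa^2).
$$
By (20) and $|z^*|\ge c$, the event $\mathcal O\cap\{|Z_0|\le3,\ |z^*\cdot V|\ge c'\}$ has probability at least $1/2$ for a small constant $c'$. The expectation on the right is therefore bounded below. If $s_0$ and $\kappa_0$ are small enough,
$$
c\kappa\le\big|\mathbb E\,\Phi(V_0)-\tfrac12\big|\le\sup_t|\Pr(V_0\le t)-\Phi(t)|\le d_K(\theta^s).
$$
If $\kappa>\kappa_0$, apply this bound with $s'=(\kappa_0\sqrt K)^{-1/(4M-3)}>s$ in place of $s$. For large $K_0$ we have $s'\le s_0$, and so $\bar d_K(s)\ge d_K(\theta^{s'})\ge c\kappa_0$.

(ii) Increasing $s_K$ if necessary, we may assume that $\kappa\to\infty$ and $\kappa\le\log K$. Take $\theta_K=\theta^{s_K}$. Eventually $s_K\le K^{-1/(8M-6)}$, so the error terms in (19) and (20) tend to zero in probability. By (20), $z^*\cdot V/|z^*|$ is asymptotically standard normal. Since $Z$ is tight and $\kappa\to\infty$, (19) shows that $|V|\to\infty$ in probability. Considering large balls gives $d_K(\theta_K)\to1$. The consistency assertion follows from (8), because $\sigma\sqrt K\ge K^{0.19}$. ∎

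## 5 Concluding remarks

We have found the exact worst-case order of the error in the normal approximation to the MLE. Without absorbing states, and with $\lambda=\min_{m\neq n}|q_m-q_n|$, the approximation and the Wald regions are valid whenever
$$
K\min\{1,T\lambda^2\}^{4M-3}\to\infty .
$$
No further relation between $K$ and $T$ is needed. For two regimes, the critical number of paths is of order $s^{-10}$. Just below the critical order, the MLE still resolves the regimes, yet the ellipsoids derived from its normal limit can have coverage tending to zero.

The lower bound concerns the joint distribution at the least favorable parameters. Individual coordinates, or other configurations of the regimes, may become normal sooner. The results are for a global maximizer with known $M$ and an interior true value, so they do not address local maxima of the EM algorithm or intensities that vanish in only some regimes. The constants are not explicit, because Lemma 2 rests on a compactness argument.

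## Supplementary material

## A Proof of Lemma 2

Put $n=2M$ and $\|\nu\|_*=\sup\{|\int g\,d\nu|:\|g\|\le1\}$. The initial state $i$ is fixed throughout.

### A.1 A compactness property

Suppose that each signed measure $\nu_k$ is supported on at most $n$ points of a fixed ball, and that $\|\nu_k\|_*$ is bounded away from zero and infinity. We claim that a subsequence converges to a *nonzero* Schwartz distribution $\mathcal D$ with finite support. Convergence means that $\int g_k\,d\nu_k\to\mathcal D(g)$ whenever $g_k\to g$ locally in $C^n$.

Along a subsequence the support points converge, and weak-star compactness gives a limit $\mathcal D$ supported on their limits. To see that $\mathcal D\ne0$, let $z_1,\dots,z_n$ be points of the ball and write
$$
g(z)=g(z_1)+\sum_j(z-z_1)_j\int_0^1\partial_jg\big(z_1+t(z-z_1)\big)\,dt .
$$
Applying the same identity to the integrals at $z_2$, and so on, we find a polynomial of degree less than $n$ that agrees with $g$ at all $n$ points. Its coefficients are bounded by a fixed multiple of $\|g\|$. Hence the largest moment of $\nu_k$ of degree less than $n$ is bounded away from zero in absolute value, and $\mathcal D\neq0$.

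### A.2 Bounded $\tau$

Suppose that $\tau\le\tau_0$, and allow the constants to depend on $\tau_0$. This covers all horizons when $\Delta\ne\emptyset$. For a walk $\mathsf w$ along $\mathcal G$, let $[\mathsf w]$ be the product of its intensities. Let $\lambda=\lambda(q)$ list the exit rates $\bar q_j$, $j\in E$, and the products $[\mathsf w]$ for the closed walks from $i$ of length between $1$ and $2|E|$.

We first show that $u$ is the restriction of a smooth function of $\lambda$ on the positive orthant. For $j\in E$, choose shortest walks $\mathsf a_j$ from $i$ to $j$ and $\mathsf b_j$ from $j$ to $i$. Put $h_j=[\mathsf a_j]$, so that $h_i=1$. Define a matrix $\tilde Q$ on $E$ with diagonal entries $-\bar q_j$ by
$$
\tilde Q_{jk}=\frac{[\mathsf a_j\,(j,k)\,\mathsf b_k]}{[\mathsf a_k\mathsf b_k]}=\frac{h_jq_{jk}}{h_k}\qquad\text{for }(j,k)\in\mathcal G,\ k\in E,
$$
and with zeros elsewhere. This matrix is a smooth function of $\lambda$ and has the same cycle products as $q$, which settles the case $\Delta\ne\emptyset$. If $\Delta=\emptyset$, then $\tilde Qh=0$. So $h$ is the Perron eigenvector of the irreducible matrix $\tilde Q$, normalized by $h_i=1$. This vector depends smoothly on $\tilde Q$, and therefore so does $q_{jk}=\tilde Q_{jk}h_k/h_j$.

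Now fix $(i,j)\in\mathcal G$, and let $\tilde\nu$ be the image of the measure $q_{ij}\nu$ under $\lambda$. We claim that
$$
\|\tilde\nu\|_*\le C\|\nu\|_i. \tag{21}
$$
Otherwise there is a sequence with $\|\tilde\nu_k\|_*=1$ and $\|\nu_k\|_i\to0$. By A.1, we may assume that $\tilde\nu_k\to\mathcal D\ne0$, where $\mathcal D$ has finite support in the positive orthant.

Let $\mathsf w_0$ be a concatenation of listed closed walks that visits every state of $E$; it is empty if $|E|=1$. Let $\mathsf w=(i_0,\dots,i_l)$ consist of $\mathsf w_0$ followed by any listed closed walks. Consider the event that the path begins by following $\mathsf w$ and then jumps to $j$, with holding times $t_0,\dots,t_l$ of sum less than one. This event is observed because $T\ge1$. Given $X_0=i$, its density is $q_{ij}[\mathsf w]\exp(-\sum_r\bar q_{i_r}t_r)$.

Marginalization does not increase the $L^1$ norm, so Fatou's lemma gives
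$$
\mathcal D\Big([\mathsf w]\exp\Big(-\sum_{r=0}^l\bar q_{i_r}t_r\Big)\Big)=0
$$
for almost all $t$ in the simplex. By analyticity, this holds for all $t$. Differentiating at $t=0$ and varying $\mathsf w$, we see that $\mathcal D$ annihilates $[\mathsf w_0]$ times every polynomial in $\lambda$. Polynomials can match any finite list of derivatives at finitely many points, and $[\mathsf w_0]>0$ on the support of $\mathcal D$. Hence $\mathcal D=0$, a contradiction.

This proves (21). Since $u$ is smooth in $\lambda$, the lemma follows for the integrand $g(u)q_{ij}$. For the integrand $g(u)$, write $g(u)=\sum_j(g(u)/\bar q_i)\,q_{ij}$ and apply (21) to each term.

### A.3 Unbounded $\tau$

Let $\Delta=\emptyset$, so that $u(x)=x$. If no constant works for all $T$, there are horizons $T^{(k)}$ and measures $\nu_k$ with $\|\nu_k\|_*=1$ and $\|\nu_k\|_i\to0$. By A.2, $T^{(k)}\to\infty$.

Pass to a subsequence along which the distance between any two support points converges or tends to infinity. The points then form clusters of bounded diameter that move away from each other. Multiplication by cutoff functions shows that the restriction of $\nu_k$ to each cluster has bounded norm $\|\cdot\|_*$. Along a further subsequence, one of these restrictions has norm at least $1/n$. Let $x^k=\sqrt{T^{(k)}}\,q^k$ be one of its points, and assume that $q^k\to q$. By A.1, we may assume that this restriction, translated by $-x^k$, converges to some $\mathcal D\ne0$.

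Define the statistic $\xi$ by $\xi_e=\sqrt{T^{(k)}}\,(N_e/T_e-q^k_e)$, with $0/0=0$. For a smooth $g$ of compact support, put
$$
F_k(z)=\mathbb E_{x^k+z}[g(\xi)\mid X_0=i].
$$
We consider only those $z$ for which the intensities lie in the range of Lemma 1. That lemma shows that $\xi-z$ is tight under the parameter $x^k+z$, uniformly in $z$. It also gives
$$
|\partial^\alpha F_k(z)|\le C\big(\mathbb E_{x^k+z}[g(\xi)^2\mid X_0=i]\big)^{1/2},\qquad|\alpha|\le n+1. \tag{22}
$$

The variables $N_e-q_eT_e$ are terminal values of orthogonal martingales with unit jumps and predictable variations $q_eT_e$. For fixed $z$, Lemma 1 and the martingale central limit theorem therefore show that $\xi-z$ converges to a centered normal vector. Its coordinates are independent, with variances $q_{jl}/\pi^q_j$ for $(j,l)\in\mathcal G$. Let $\mathfrak n$ be its density. By (22) and the Arzelà–Ascoli theorem, $F_k\to g*\mathfrak n$ locally in $C^n$.

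On the unit balls around the translated points of the other clusters, $|z|\to\infty$. By tightness, the right side of (22) tends to zero uniformly on these balls. Multiplying by a cutoff and using $\|\nu_k\|_*=1$, we see that the other clusters contribute $o(1)$ to $\int F_k(x-x^k)\,\nu_k(dx)$. Consequently,
$$
|\mathcal D(g*\mathfrak n)|=\lim_k\Big|\int F_k(x-x^k)\,\nu_k(dx)\Big|\le\lim_k\frac{\sup|g|}{\pi_i}\|\nu_k\|_i=0 .
$$
Since $g$ is arbitrary, $\mathcal D*\mathfrak n=0$. The Fourier transform of $\mathfrak n$ has no zeros, so $\mathcal D=0$. This contradiction proves the lemma. ∎
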